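# Sample Thresholds of Kronecker Adapters: What Component Design Buys

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kronecker adapter is a sum of $r$ Kronecker products whose shapes are set by two integers $r_1$ and $r_2$. Its attainable rank is known to be a poor guide to its performance. We study two other quantities, for one linear layer with generic inputs and no noise: the number of examples the adapter can fit, and the number needed to determine a generic adapter. We give closed formulas for both, correct to within three examples for every layer size and every configuration. Apart from one explicit family, they are exact when the adapter is below full rank, when $r$ and the output dimension are powers of two, and on a further range defined by inequalities alone. In particular, if $rr_1r_2<\min(d_{\rm in},d_{\rm out})$, the adapter fits exactly $\lfloor rr_2/r_1\rfloor$ examples, and exactly $\lceil d_{\rm in}/r_2^2+rr_2/r_1-r/(r_1r_2)\rceil$ examples are needed to determine it. The proofs use representations of the Kronecker quiver.

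## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) fine-tunes a layer by adding a matrix of small rank. Kronecker adapters (Edalati et al., 2022) reach much higher rank with the same number of parameters. Their general form is

$$\Delta W=\sum_{i=1}^r B^{(i)}\otimes A^{(i)},\qquad A^{(i)}\in\mathbb R^{r_1\times \frac{d_{\rm in}}{r_2}},\quad B^{(i)}\in\mathbb R^{\frac{d_{\rm out}}{r_1}\times r_2},$$

and LoRA is the case $r_1=r_2=1$.

Bai et al. (2026) call the choice of $(r_1,r_2,r)$ *component design*. In their experiments, raising $r_2$ helps, raising $r_1$ tends to hurt, and raising both together changes little. The rank bound $rr_1r_2$ cannot distinguish these cases, so they conclude that rank does not measure the capacity of the adapter. Their theory describes alignment with the first gradient early in training, and leaves the capacity itself undetermined. We ask:

- *How many examples can a given configuration fit?*
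- *How many examples are needed to determine an adapter with that configuration?*

Counting parameters suggests the same answer to both questions, namely the number of free parameters divided by $d_{\rm out}$. This answer can be far off. We show that it becomes correct, up to three examples, once two ratios of dimensions are rounded to explicit sets. Rounding up gives the first threshold and rounding down gives the second.

For one linear layer with generic inputs and no noise, we prove the following.

- **All configurations.** Closed formulas give both thresholds to within three examples (Theorem 3.1).
- **Exact values.** Apart from one explicit family, the formulas are exact under either of two conditions. The first covers all adapters with $rr_1r_2\le\min(d_{\rm in},d_{\rm out})$ and all cases where $r$ and $d_{\rm out}$ are powers of two. The second needs no divisibility but requires many components.
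- **Algorithms and design.** When $rr_1r_2<\min(d_{\rm in},d_{\rm out})$, linear algebra attains both thresholds (Theorem 3.3). The formulas give $r_1$, $r_2$ and $r$ separate roles (Section 3.3).

### 1.1 Related Works

**Expressivity of adapters.** Zeng and Lee (2024) study the rank that LoRA needs to represent a target network. Li et al. (2026) compare adapters through the sets of weights they reach, and Tan et al. (2026) measure memorization by LoRA experimentally. These works do not give sample thresholds for Kronecker adapters.

**Structured regression and recovery.** Chen and Tang (2024) estimate a sum of Kronecker products from noisy examples, assuming more examples than input dimensions. Halikias and Townsend (2022) and Amsel et al. (2025) study recovery of structured matrices from matrix-vector products, typically with access to the transpose. Derksen and Makam (2021) use quivers to obtain exact sample thresholds for a different problem, Kronecker covariance estimation.

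**Methods.** The count in Lemma A.1 follows Schofield (1992). Its case $c=0$ is a short step from Proposition 3.4 of Reineke (2022), and it yields the generic rank conjectured by Gesmundo et al. (2022, Conjecture 1.4). Those results concern independent generic tuples of matrices. In our problem the two tuples share the same inputs and are in general not generic, which is the main difficulty. Appendix C adapts an idea of Lazarsfeld (1986), which combines generic smoothness with the absence of endomorphisms. Splitting a Jacobian by specialization is standard for secant varieties (Abo et al., 2009).

### 1.2 Notations

We assume that $r_1$ divides $d_{\rm out}$ and $r_2$ divides $d_{\rm in}$, and write

$$a=r_2,\qquad b=d_{\rm in}/r_2,\qquad q=r_1,\qquad p=d_{\rm out}/r_1.$$

A property holds for *generic* data if it holds outside the zero set of a nonzero polynomial. It then holds almost surely under any distribution with a density. For a fraction in lowest terms, put $\operatorname{ht}(m/n)=mn$. We set $1/\infty=0$.

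## 2 Preliminaries

### 2.1 Sample Thresholds

Reshape each input into a matrix $X\in\mathbb R^{b\times a}$, and put $A_i=A^{(i)}$ and $B_i=(B^{(i)})^\top$. The adapter acts by

$$\Delta W(X)=\sum_{i=1}^rA_iXB_i\in\mathbb R^{q\times p}.$$

Let $\mathcal M$ be the set of these updates. Rearranging entries identifies $\mathcal M$ with the $qb\times pa$ matrices of rank at most $r$ (Van Loan and Pitsianis, 1993). We assume $1\le r\le\min(pa,qb)$. For larger $r$, every matrix is an update and both thresholds below equal $d_{\rm in}$.

**Definition 2.1.** The *fitting threshold* $N_{\rm fit}$ is the largest $N\ge0$ such that, for generic $X_1,\dots,X_N$, the set
$$\{(\Delta W(X_1),\dots,\Delta W(X_N)):\Delta W\in\mathcal M\}$$
has nonempty interior. The *identification threshold* $N_{\rm id}$ is the smallest $N$ such that, for generic inputs and generic components, only finitely many elements of $\mathcal M$ have the same $N$ outputs as $\Delta W$.

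Beyond $N_{\rm fit}$ examples, almost no list of labels can be fitted. With $N_{\rm id}+1$ examples a generic update is unique, since one more generic input separates finitely many candidates.

### 2.2 Representations of the Kronecker Quiver

A *representation* is a $w$-tuple of linear maps $M_j:\mathbb C^n\to\mathbb C^m$, and its *ratio* is $n/m$. A *subrepresentation* is a pair of subspaces $(U,V)$ with $M_jU\subseteq V$ for all $j$. The representation is *semistable* if every such pair satisfies $m\dim U\le n\dim V$.

An *endomorphism* is a pair $(g,g')$ with $M_jg=g'M_j$ for all $j$. A *brick* is a nonzero representation whose only endomorphisms are scalars.

**Definition 2.2.** Put $S_1=\{1\}$. For $w\ge2$, let $z_0=0$, $z_1=1$ and $z_{k+1}=wz_k-z_{k-1}$, and put

$$S_w=\{t>0:\ t+1/t\le w\}\ \cup\ \{z_{k+1}/z_k,\ z_k/z_{k+1}:\ k\ge1\}.$$

The smallest and largest points of $S_w$ are $1/w$ and $w$.

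## 3 Main Results

Section 3.1 gives the general formulas. Section 3.2 specializes them to adapters below full rank, and Section 3.3 draws the consequences for component design.

### 3.1 Thresholds for Every Configuration

Put $x=p/r$ and $y=q/r$, and define

$$\nu(x,y)=\frac ay+\frac bx-\frac1{xy}.$$

This is the parameter count $\dim\mathcal M/d_{\rm out}$. Let $x^-\le x\le x^+$ be the nearest points of $S_a\cup\{\infty\}$ on either side of $x$. Define $y^-\le y\le y^+$ in the same way from $S_b\cup\{\infty\}$. Thus $x^\pm=x$ when $x\in S_a$, and $(x^-,x^+)=(a,\infty)$ when $x>a$.

**Theorem 3.1.** *Let $N^*_{\rm fit}=\lfloor\nu(x^+,y^+)\rfloor$ and $N^*_{\rm id}=\lceil\nu(x^-,y^-)\rceil$. For every configuration with $r\le\min(pa,qb)$,*

$$N^*_{\rm fit}-3\le N_{\rm fit}\le N^*_{\rm fit},\qquad N^*_{\rm id}\le N_{\rm id}\le N^*_{\rm id}+3.$$

*Suppose in addition that one of the following holds:*

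*(i) $\operatorname{ht}(\min(x,a))\le a$ and $\operatorname{ht}(\min(y,b))\le b$;*

*(ii) $r\le\min(p,q)$ and $210\max(p,q)\le r\min(a,b)$.*

*Then $N_{\rm fit}=N^*_{\rm fit}$ and $N_{\rm id}=N^*_{\rm id}$, with one exception: if $a=b\ge2$ and $\min(x,y)\ge a$, then $N^*_{\rm id}=2$ and $N_{\rm id}=3$.*

The proof is given in Appendices A–F. Condition (i) holds whenever $rr_1r_2\le\min(d_{\rm in},d_{\rm out})$. It also holds whenever each of $p$ and $q$ divides $r$ or is divisible by $r$, for instance when $r$ and $d_{\rm out}$ are powers of two. For square $n\times n$ components, condition (ii) reads $210\le r\le n$.

**Remark 3.2 (Some error term is necessary).** Take $a=b=3$, $p=q=5$ and $r=2$, so that $N^*_{\rm fit}=2$. For two generic inputs, some complex combination $X_1+tX_2$ has rank two. The same combination of the outputs is a $5\times5$ matrix of rank at most four. Hence $N_{\rm fit}<2$.

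### 3.2 Adapters below Full Rank

Most configurations tested by Bai et al. (2026) lie in the following range.

**Theorem 3.3.** *If $rr_1r_2<\min(d_{\rm in},d_{\rm out})$, then*

$$N_{\rm fit}=\left\lfloor\frac{rr_2}{r_1}\right\rfloor,\qquad N_{\rm id}=\left\lceil\frac{d_{\rm in}}{r_2^2}+\frac{rr_2}{r_1}-\frac r{r_1r_2}\right\rceil.$$

*Moreover, the following hold for $N$ generic inputs.*

1. *If $N\le N_{\rm fit}$, every list of labels can be fitted by freezing generic $A_i$ and solving a linear system for the $B_i$.*
2. *If $N\ge N_{\rm id}$, a generic update is the only element of $\mathcal M$ with its outputs. It can be computed by solving two linear systems.*

The proof is in Appendix F. For LoRA, the formulas return the familiar values $r$ and $d_{\rm in}$.

### 3.3 Consequences for Component Design

**Remark 3.4 (The roles of $r_1$, $r_2$ and $r$).** Consider a square layer of width $d$.

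1. **Below full rank, fitting depends on the shape only through $t=r_2/r_1$.** The adapter has $rd(t+1/t)$ parameters and fits $\lfloor rt\rfloor$ examples. Raising $r_1$ and $r_2$ together increases the rank bound but fits no additional example.
2. **Below full rank, $r_2$ controls identification.** The term $d$ needed by LoRA becomes $d/r_2^2$, and this term does not involve $r_1$.
3. **The fitting threshold jumps at full rank.** Let $d$ and $r$ be powers of two, with $r\le\sqrt d$ and $r_1=r_2\le\sqrt d$. Then $N_{\rm fit}=r$ while $rr_1r_2<d$, exactly as for LoRA. Once $rr_1r_2\ge d$, it equals $2r-1$, with the same number of parameters.

**Table 1.** Exact thresholds for $d=4096$. The GSM8k scores are those reported by Bai et al. (2026) for LLaMA-2-7B.

| $r_1,r_2,r$ | Parameters$/d$ | $N_{\rm fit}$ | $N_{\rm id}$ | GSM8k |
|---|---|---|---|---|
| 2, 2, 1 | 2 | 1 | 1025 | 49.93 |
| 64, 64, 1 | 2 | 1 | 3 | 49.00 |
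| 1, 1, 8 | 16 | 8 | 4096 | – |
| 2, 2, 8 | 16 | 8 | 1030 | 56.71 |
| 16, 16, 8 | 16 | 8 | 24 | 56.56 |
| 32, 32, 8 | 16 | 15 | 16 | – |
| 2, 16, 2 | 16.25 | 16 | 32 | 55.17 |

In Table 1, configurations with equal $N_{\rm fit}$ have similar scores although their ranks differ greatly. The last row shows that the thresholds alone do not determine benchmark accuracy.

## 4 Conclusion and Limitations

We determined both sample thresholds of a Kronecker adapter to within three examples for every configuration, and exactly under conditions (i) or (ii). The exact values outside these conditions remain open. The results concern one linear layer, generic inputs and exact arithmetic. They do not address noise, conditioning or nonlinear networks, and our algorithms apply only below full rank.

---

## A A Maximal Rank Lemma

Generic ranks agree over $\mathbb R$ and $\mathbb C$, so we work over $\mathbb C$. The standard facts about representations that we use are stated in Appendix G.

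**Lemma A.1.** *Let $M\ge1$ and $c\ge0$. For $P_j\in\mathbb C^{\ell\times p}$ and $Q_j\in\mathbb C^{q\times\ell'}$, define*

$$L(F,G)=(FP_j-Q_jG)_{j\le M+c},\qquad F\in\mathbb C^{q\times\ell},\quad G\in\mathbb C^{\ell'\times p}.$$

*Fix a subspace $H$ of the target whose elements vanish in the positions $j\le M$. Put $\mu=\ell/p$ and $\mu'=\ell'/q$, and assume either*

*(a) $c=0$ and $\mu'\in S_M$, or*

*(b) $\mu,\mu'\in S_M$ and $\mu,\mu'\ge c+1$.*

*Then for generic $(P,Q)$, the map $L$ modulo $H$ is injective or surjective.*

*Proof.* Let $D$ be the dimension of the target modulo $H$, and suppose the generic kernel has dimension $k>0$. The kernels form a vector bundle over an open set of pairs $(P,Q)$. Let $u=\operatorname{rank}G$ and $v=\operatorname{rank}F$ at a generic point of this bundle.

Pairs $(F,G)$ with these ranks have codimension $(p-u)(\ell'-u)+(q-v)(\ell-v)$. For a fixed pair, $FP_j-Q_jG$ ranges over all matrices that send $\ker G$ into $\operatorname{im}F$. The pair therefore imposes at least $D-(M+c)(p-u)(q-v)$ linear conditions on $(P,Q)$. Counting the dimension of the bundle gives $k\le\ell'p+\ell q-D-\Gamma$, where

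$$\Gamma=(p-u)(\ell'-u)+(q-v)(\ell-v)-(M+c)(p-u)(q-v).$$

Surjectivity follows if $\Gamma\ge0$. This is clear when $u=p$ or $v=q$, so assume $u<p$ and $v<q$. In case (b), we may transpose so that $u\le v$.

For $j\le M$ we have $FP_j=Q_jG$. Thus $(\operatorname{im}G,\operatorname{im}F)$ is a subrepresentation of $(Q_j)_{j\le M}$, which is semistable by Lemma G.2. Hence $u\le\mu'v$. This gives $v>0$ and $(\ell'-u)/(q-v)\ge\mu'$.

Also $(\ker G,\ker F)$ is a subrepresentation of $(P_j)_{j\le M}$. Lemma G.1 gives $(\ell-v)/(p-u)\ge M-u/v$. Therefore

$$\frac{\Gamma}{(p-u)(q-v)}\ge\mu'-\frac uv-c,$$

which is nonnegative in both cases. ∎

**Corollary A.2.** *Let $C_l\in\mathbb C^{m_1\times n_1}$ and $D_l\in\mathbb C^{m_2\times n_2}$ be generic, for $l\le w$. If $n_1/m_1\in S_w$, then $\sum_lC_l\otimes D_l$ has rank $\min(m_1m_2,n_1n_2)$.*

*In particular, let $q/r\in S_b$, and let $A_k\in\mathbb C^{q\times b}$ and $X_j\in\mathbb C^{b\times a}$ be generic. Then the $Nq\times ra$ block matrix $[A_kX_j]_{j\le N,\,k\le r}$ has full rank.*

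*Proof.* The kernel consists of the $G$ with $\sum_lC_lGD_l^\top=0$. Suppose $m_2\le wn_2$ and put $\ell=wn_2-m_2$. The left null space of the stacked matrices $D_l^\top$ is the row space of a generic $\ell\times wn_2$ matrix $[P_1,\dots,P_w]$. So $G$ is in the kernel exactly when $C_lG=FP_l$ for all $l$, for a unique $F$. By Lemma A.1(a), the kernel has dimension $\max(0,n_1n_2-m_1m_2)$.

Since $n_1\le wm_1$, the kernel is zero at $m_2=wn_2$, and hence also for larger $m_2$.

For the last claim, let $C_l$ collect the $l$-th columns of the $A_k$, and let $D_l$ collect the $l$-th rows of the $X_j$. ∎

## B The Jacobian of the Adapter

We allow different numbers of left and right components. A *format* consists of the integers $(a,b;p,s;q,r)$. For a format, put $x=p/s$, $y=q/r$ and $\nu=\nu(x,y)$. Given $A_1,\dots,A_r\in\mathbb C^{q\times b}$, $B_1,\dots,B_s\in\mathbb C^{a\times p}$ and $N$ inputs, define

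$$J(A',B')=\Big(\sum_{i\le s}A_i'X_jB_i-\sum_{k\le r}A_kX_jB_k'\Big)_{j\le N}.$$

The kernel contains the *trivial solutions* $A_i'=\sum_kc_{ik}A_k$, $B_k'=\sum_ic_{ik}B_i$. All our formats have $r\le qb$, so generic $A_k$ are independent and these solutions form a space of dimension $rs$.

The format is *surjective at $N$* if the generic $J$ is surjective. It is *rigid at $N$* if the generic kernel has dimension $rs$. By semicontinuity, either property can be certified by a single choice of data. Surjectivity persists when $N$ decreases, and rigidity persists when $N$ increases. Counting dimensions gives

$$(\dim\ker J-rs)-\dim\operatorname{coker}J=pq(\nu-N).\tag{1}$$

So surjectivity requires $N\le\nu$, and rigidity requires $N\ge\nu$. We call the format *sharp* if both conditions are also sufficient.

Transposition exchanges $(a,p,s)$ with $(b,q,r)$. Every statement below therefore has a transposed version.

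**Lemma B.1.** *Let $s=r\le\min(pa,qb)$. Then $N\le N_{\rm fit}$ if and only if the format is surjective at $N$, and $N\ge N_{\rm id}$ if and only if it is rigid at $N$.*

*Proof.* Up to the sign of $B'$, the map $J$ is the derivative of the outputs with respect to the components. The first claim follows from the submersion theorem and Sard's theorem.

Near a generic point, $\mathcal M$ is a manifold whose tangent space is the domain of $J$ modulo the trivial solutions. If the format is not rigid, the constant rank theorem gives real fibers of positive dimension. If it is rigid, the complex map $(\Delta W,X)\mapsto((\Delta W(X_j))_j,X)$ has generically injective derivative on an irreducible variety. Its fiber through a generic point is then finite. ∎

Regard $B$ as the representation $\mathbb C^p\to\mathbb C^s$ whose $l$-th map, for $l\le a$, collects the $l$-th rows of the $B_i$.

**Lemma B.2.**

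*(a) Isomorphic representations $B$ give Jacobians of equal rank, and a direct sum gives the direct sum of the Jacobians. In particular, surjectivity and rigidity pass from $(p,s)$ to $(kp,ks)$ for every integer $k\ge1$.*

*(b) Rigidity persists when $p$ increases.*

*(c) Let the $A_k$ be generic among matrices supported on their first $b_1$ columns, where $y\in S_{b_1}$. Append $a'$ columns to the inputs, extend the $B_i$ by $a'$ arbitrary rows, and add $N'$ inputs. Surjectivity persists if $N'\le a'/y$, and rigidity persists if $N'\ge a'/y$.*

*Proof.* (a) Changes of basis in $\mathbb C^p$ and $\mathbb C^s$ induce changes of basis in the domain and target of $J$. For a direct sum, each block of output columns involves only its own $A_i'$ and its own columns of the $B_k'$.

(b) Rigidity forces $[A_kX_j]$ to be injective, since a kernel vector would give a nontrivial solution with $A'=0$. Appending a zero column to each $B_i$ adds this matrix, up to sign, as a direct summand of $J$.

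(c) Let the old inputs vanish on the new columns. Then $J$ is block triangular. Its diagonal blocks are the old Jacobian and $p$ copies of an $N'q\times ra'$ matrix, which has full rank by Corollary A.2. ∎

## C Exact Thresholds for Wide Inputs

**Proposition C.1.** *Let $r,s\ge1$, $sp\le a$ and $rq\le b$. Then the format is sharp, except that rigidity fails at $N=2$ when $r=s=1$ and $a=b=p=q\ge2$.*

*Proof.* Take the $B_i$ to be inclusions of disjoint coordinate blocks, and the $A_k$ to be projections onto disjoint coordinate blocks. Put $Q_j=[A_1X_j,\dots,A_rX_j]$. Let $P_j$ stack the matrices $X_jB_1,\dots,X_jB_s$ and an auxiliary generic matrix $R_j\in\mathbb C^{e\times p}$. Write $\ell=sb+e$ and $\ell'=ra$.

Each of $P$ and $Q$ is generic on its own, but they share entries. For $e=0$, the map $L(F,G)=(FP_j-Q_jG)_{j\le N}$ is $J$. The dual of its cokernel is

$$E=\Big\{Z\in(\mathbb C^{p\times q})^N:\ \sum_jP_jZ_j=0,\ \ \sum_jZ_jQ_j=0\Big\}.$$

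**Part 1: The conditions imposed by one $Z$.**

For $Z\ne0$, write $Z_j=\iota\bar Z_j\pi$, where $\iota:\mathbb C^u\to\mathbb C^p$ is injective, $\pi:\mathbb C^q\to\mathbb C^v$ is surjective, and $u,v$ are minimal. The $\bar Z_j$ then have no common kernel, and their images span $\mathbb C^u$. We call $(u,v)$ the *support* of $Z$.

The condition $Z\in E$ consists of $\ell v+\ell'u$ linear equations in $(X,R)$. A linear relation among these equations is a list of matrices $F_0,\dots,F_s,G_1,\dots,G_r$ such that, for all $j$,

$$\sum_{i=1}^sB_i\iota\bar Z_jF_i=\sum_{k=1}^rG_k\bar Z_j\pi A_k,\qquad\bar Z_jF_0=0.\tag{2}$$

The second equation gives $F_0=0$. The maps $B_i\iota$ have independent images, so each $F_i$ vanishes on $\bigcap_k\ker(\pi A_k)$. Hence $F_i=\sum_kg_{ik}\pi A_k$ for unique matrices $g_{ik}$. Dually, $G_k=\sum_iB_i\iota g'_{ik}$. Equation (2) then says that each $(g_{ik},g'_{ik})$ is an endomorphism of $\bar Z$. Thus $Z$ imposes exactly

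$$\ell v+\ell'u-rs\dim\operatorname{End}\bar Z\tag{3}$$

independent conditions.

If $Z\in E$ and $(g,g')\in\operatorname{End}\bar Z$, then $\iota\bar Zg\pi=\iota g'\bar Z\pi$ also lies in $E$. Its support is $(\operatorname{rank}g',\operatorname{rank}g)$. By minimality of $u$ and $v$, the map $g$ is invertible exactly when $g'$ is, and zero exactly when $g'$ is. A representation that is not a brick has a nonzero singular endomorphism. So if $E\ne0$, a nonzero element of minimal support has $\bar Z$ a brick. We call any element with this property a *brick in $E$*.

**Part 2: Surjectivity.**

Define $h=h(u,v)=Nuv-u^2-v^2$ and

$$\Phi(u,v)=Nuv+u(p-u)+v(q-v)-\ell'u-\ell v+rs.$$

Then $\dim E=\Phi(p,q)+\dim\ker L-rs$.

Tuples of support $(u,v)$ form a set of dimension at most $Nuv+u(p-u)+v(q-v)$. Suppose that $E$ contains a brick of this support for generic $(X,R)$. Its multiples also lie in $E$, so (3) gives $\Phi(u,v)\ge1$. Since $\ell'\ge rsp$ and $\ell\ge rsq$, we obtain

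$$h\ge(\ell'-p)u+(\ell-q)v+1-rs\ge(rs-1)(pu+qv-1)\ge0.\tag{4}$$

Now let $Z\in E$ be any element of support $(u,v)$. The generic matrix $[P_1,\dots,P_N]$ vanishes on a $v$-dimensional subspace of $(\operatorname{im}\iota)^N$. This subspace and $\operatorname{im}\iota$ together depend on $v(Nu-v)+u(p-u)$ parameters, and they impose $\ell v$ conditions. The same argument applies to $Q$. Hence

$$\sigma=v(Nu-v)+u(p-u)-\ell v\ge0,\qquad\sigma'=u(Nv-u)+v(q-v)-\ell'u\ge0.$$

Put $\xi=(p-u)/u$ and $\eta=(q-v)/v$. Direct expansion gives

$$\Phi(p,q)-\Phi(u,v)=\xi\eta h+\xi\sigma'+\eta\sigma,\qquad\sigma+\sigma'=h+\Phi(u,v)-rs.\tag{5}$$

If $E\ne0$, applying (4) and (5) to a brick gives $\Phi(p,q)\ge1$. For $e=0$ we have $\Phi(p,q)=pq(N-\nu)$. This proves surjectivity for $N\le\nu$, and by (1) also rigidity for $N=\nu$.

**Part 3: Rigidity for $N>\nu$.**

**Case 1: $rs\ge2$.** Transpose so that $q\le p$. Each auxiliary row lowers $\Phi(p,q)$ by $q$, so we can choose $e$ with $1\le\Phi(p,q)\le q$. Then $E$ contains a brick $Z$, of support $(u,v)$ say.

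Suppose $u<p$ and $v<q$. Then $pu+qv\ge2uv+2$, so (4) and (5) give $h\ge2uv$ and $\sigma+\sigma'\ge2uv$. Therefore

$$\Phi(p,q)>2uv\big(\xi\eta+\min(\xi,\eta)\big)=2\min\big((p-u)q,\ (q-v)p\big)\ge2q.$$

This is a contradiction, so $u=p$ or $v=q$.

Let $(F,G)\in\ker L$. Near generic $(X,R)$ the rank of $L$ is constant, so $(F,G)$ extends to a local section of the kernel. Differentiate the kernel equation and pair it with $Z$. Since $L$ is linear in $(X,R)$, this shows that $Z$ annihilates $L(F,G)$ for *every* value of $(X,R)$, with $Z,F,G$ held fixed. That is, $(\pi F,G\iota)$ is a relation of the form (2).

Because $\bar Z$ is a brick, we can subtract a trivial solution to arrange $\pi F=0$ and $G\iota=0$. If $v=q$, then $F=0$ and $Q_jG=0$ for all $j$. Here $\sigma'\ge0$ gives $\ell'\le Nq$, so the generic $Q_j$ have no common kernel and $G=0$. If $u=p$, the same argument applies with $P$ and $\sigma$. Thus $\dim\ker L=rs$. The kernel of $J$ embeds in that of $L$, so the format is rigid.

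**Case 2: $r=s=1$.** Take $e=0$. Since $E\ne0$, it contains a brick, and (4) reads $h\ge(a-p)u+(b-q)v$. This is impossible for $N=1$.

For $N=2$, it forces $a=p$ and $b=q$. Then $\Phi(p,q)=1-(a-b)^2\ge1$ forces $a=b$. The kernel is now the centralizer of $X_1^{-1}X_2$, which has dimension $a$. This gives the stated exception.

Let $N\ge3$, and take a generic point $Z$ of the bundle formed by the spaces $E$. Let $(u,v)$ be its support, and put $\kappa=\dim\operatorname{End}\bar Z$. By Part 1, each indecomposable summand of $\bar Z$ gives an element of $E$. Write $h_i$ for the value of $h$ on its dimensions.

If $h_i<0$, the summand is a brick by Lemma G.3, contradicting (4). Also $h_i\ne0$, because $N^2-4$ is not a square. So $h_i\ge1$ for all $i$.

The form $h$ is a product of two linear forms, both positive on the dimensions of these summands. Hence $\sqrt h$ is superadditive on them, and $\sum_i(1+h_i)\le1+h(u,v)$. By Lemma G.3, such $\bar Z$ form a set of dimension at most $Nuv+1-\kappa$. Adding the choices of $\operatorname{im}\iota$ and $\ker\pi$, and using (3), gives $\dim E\le\Phi(u,v)$. By (5) this is at most $\Phi(p,q)$, so $\dim\ker J\le1$. ∎

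## D The Bound for General Formats

For $x\in S_a$ and $y\in S_b$, put

$$a_1=\min(a,\lceil x+1/x\rceil),\qquad b_1=\min(b,\lceil y+1/y\rceil).$$

Then $x\in S_{a_1}$ and $y\in S_{b_1}$.

**Proposition D.1.** *If $x\in S_a$ and $y\in S_b$, the format is surjective for $N\le\lfloor\nu\rfloor-3$ and rigid for $N\ge\lceil\nu\rceil+3$. This remains true when the $A_k$ are supported on their first $b_1$ columns and the $B_i$ on their first $a_1$ rows.*

*Proof.* Transpose so that $x\ge y$, and put $\beta=b_1-1/y\in[0,y+1)$. We start from inputs of size $b_1\times a_0$, for a suitable $a_0\le a_1$. This smaller format has parameter count

$$\nu_0=\frac{a_0}y+\frac\beta x=a_0b_1+\beta\Big(\frac1x-a_0\Big).$$

**Part 1: A surjective starting point with $N_0\ge\nu_0-2$.**

Take $a_0=\lfloor1/x\rfloor$ and $N_0=a_0b_1$, both possibly zero. Since $s\ge pa_0$, the $B_i$ span $\mathbb C^{a_0\times p}$. So $X\mapsto\sum_iA_i'XB_i$ is an arbitrary linear map, and $J$ is surjective on a basis of inputs.

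The difference $\nu_0-N_0$ is at most $\beta<2$ when $y\le1$, and at most $\beta/x<2$ when $y>1$.

**Part 2: A rigid starting point with $N_0\le\nu_0+2$.**

Suppose $y\le1$. Take $a_0=\lceil1/x\rceil$ and $N_0=a_0b_1$, so that $N_0-\nu_0\le\beta<2$. On a basis of inputs, the kernel equation is $\sum_iA_i'\otimes B_i=\sum_kA_k\otimes B_k'$. The $A_k$ are independent and so are the $B_i$. Hence every solution is trivial.

Suppose $y>1$. Put $m=\lfloor y\rfloor$, $a_0=\min(\lfloor x\rfloor,\lceil y\rceil)$ and $N_0=3$. Then $a_0\in\{m,m+1\}$ and $y\le b_1\le m+2$. The format $(a_0,b_1;a_0,1;m,1)$ has parameter count

$$\frac{a_0}m+\frac{b_1-1/m}{a_0}\le\max\Big(2+\frac2m-\frac1{m^2},\ 2+\frac2{m+1}\Big)\le3.$$

It is therefore rigid at $3$, by Proposition C.1. Since $p\ge sa_0$ and $q\ge rm$, Lemma B.2(a,b) transfers rigidity to $(a_0,b_1;p,s;q,r)$.

It remains to check that $\nu_0\ge1$. This is clear if $a_0\ge y$. Otherwise $a_0=m<y\le x<m+1\le b_1$, and then $\nu_0>2m/(m+1)\ge1$.

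**Part 3: Enlarging the inputs.**

Apply Lemma B.2(c) to append $a-a_0$ columns, and then its transpose to append $b-b_1$ rows. These steps add $(a-a_0)/y$ and $(b-b_1)/x$ examples, rounded down for surjectivity and up for rigidity. Both steps respect the stated supports.

Before rounding, the two numbers sum to $\nu-\nu_0$. We thus obtain surjectivity at some $N>\nu-4$ and rigidity at some $N<\nu+4$. ∎

## E Exact Thresholds without Divisibility

Proposition D.1 leaves most entries of the components unused. We use them to create independent generic blocks in $J$, and Lemma A.1(b) then removes the error.

**Proposition E.1.** *If $1\le x,y\le\min(a,b)/210$, the format is sharp.*

*Proof.* By (1) and monotonicity in $N$, it suffices to show that the format is surjective or rigid at each $N\in\{\lfloor\nu\rfloor,\lceil\nu\rceil\}$.

**Part 1: A smaller format.**

Put $t=\max(x,y)$, $a'=\lceil8y\rceil$ and $b'=\lceil8x\rceil$. The numbers $\mu'=a'/y$ and $\mu=b'/x$ lie in $[8,9)$. Deleting $a'$ input columns and $b'$ input rows leaves input dimensions $a^0,b^0\ge201t$. The smaller format has parameter count $\nu^0=\nu-\mu-\mu'>4$, and $a_1,b_1\le3t$. Set

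$$N^-=\lfloor\nu^0\rfloor-3,\qquad N^+=\lceil\nu^0\rceil+3,\qquad c=N^+-N^-,\qquad M=N-N^+.$$

Then $c\le7$, $M>11$ and $M+c\le22$. In particular $\mu,\mu'\in S_M$.

Choose data $A^0,B^0,X^0_1,\dots,X^0_{N^+}$ for the smaller format, generic with the supports in Proposition D.1. The Jacobian is surjective on the first $N^-$ inputs, and its kernel on all $N^+$ inputs has dimension $rs$. Put $X_j^0=0$ for $N^+<j\le N$, and call the resulting Jacobian $J^0$.

The cokernel of $J^0$ is the space of the last $M+c$ outputs modulo a subspace $H$. The elements of $H$ vanish in the last $M$ positions.

**Part 2: Creating generic blocks.**

For $j>N^-$, choose $C_j\in\mathbb C^{b^0\times a'}$ so that the columns of all the $C_j$ are distinct coordinate vectors outside the first $b_1$. This is possible because $b_1+22a'\le201t$. Choose the rows of $D_j\in\mathbb C^{b'\times a^0}$ in the same way, outside the first $a_1$ coordinates. For $j\le N^-$, put $C_j=0$ and $D_j=0$. Then $A_k^0C_j=0$ and $D_jB_i^0=0$.

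For $\tau\ne0$ and arbitrary matrices $A_k^1,B_i^1$, consider the data

$$X_j=\begin{pmatrix}X_j^0&\tau^{-1}C_j\\ \tau^{-1}D_j&0\end{pmatrix},\qquad A_k=\begin{pmatrix}A_k^0+\tau A_k^1&0\end{pmatrix},\qquad B_i=\begin{pmatrix}B_i^0+\tau B_i^1\\0\end{pmatrix}.$$

As $\tau\to0$, the products $A_kX_j$ and $X_jB_i$ converge. The Jacobian tends to

$$(A',B',F,G)\longmapsto J^0(A',B')+(FP_j-Q_jG)_{j\le N},$$

where $Q_j=[A_1^1C_j,\dots,A_r^1C_j]$ and $P_j$ stacks the matrices $D_jB_i^1$.

For $j>N^-$, the entries of the $P_j$ and $Q_j$ are distinct entries of $B^1$ and $A^1$. They can therefore be chosen generic, independently of $H$. By Lemma A.1(b), with the positions reordered, the second summand is injective or surjective modulo $H$.

So the limit map has kernel of dimension $rs$ or is surjective. The same holds for small $\tau\ne0$, by semicontinuity. ∎

## F Proofs of Theorems 3.1 and 3.3

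*Proof of Theorem 3.1.* Decompose the generic representations $B$ and $A$ using Lemma G.2. By Lemma B.2(a), the generic Jacobian is a direct sum of Jacobians for at most four formats, with ratios $(x^\pm,y^\pm)$. Conversely, any data for these formats with common inputs give data for the original format. Hence the original format is surjective, or rigid, exactly when all of these formats are.

A summand with $x=\infty$ and $y\in S_b$ has $s=0$. Its Jacobian consists of copies of $[A_kX_j]$, so it is sharp by Corollary A.2. The transposed case is the same. A summand with $r=s=0$ has zero domain and $\nu=0$, so it is also sharp. Proposition D.1 applies to every other summand.

On the region $x\ge1/a$, $y\ge1/b$, the function $\nu$ is nonincreasing in each variable. Its smallest value on the summands is therefore $\nu(x^+,y^+)$, and its largest is $\nu(x^-,y^-)$. Equation (1), Proposition D.1 and Lemma B.1 now give the four inequalities.

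Assume (i). A rational number of height at most $a$ lies in $S_a$. So every finite $x^\pm$ equals $\min(x,a)$, and likewise for $y$. For the summand with two finite ratios, write these ratios in lowest terms. Proposition C.1 applies to the resulting format, and Lemma B.2(a) extends it to multiples.

All summands are therefore sharp, unless $x^-=y^-=a=b\ge2$. In that case the finite summand is generically a direct sum of copies of the exceptional format in Proposition C.1. Only rigidity at $N=2$ fails, so $N_{\rm id}=3$.

Under (ii), we have $x^\pm=x$ and $y^\pm=y$, and Proposition E.1 applies. ∎

*Proof of Theorem 3.3.* The hypothesis says that $ra<p$ and $rq<b$. Hence $(x^-,x^+)=(a,\infty)$ and $y^\pm=y<b$. Condition (i) holds and the exception does not occur, which gives both formulas.

Stack the outputs $Y_j$ into $\mathbf Y$ and the $B_k$ into $\mathbf B\in\mathbb R^{ra\times p}$. Then $\mathbf Y=\mathbf Q\mathbf B$, where $\mathbf Q=[A_kX_j]$ has full rank by Corollary A.2. If $N\le N_{\rm fit}$, then $\mathbf Q$ is surjective, which proves the first claim.

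Let $N\ge N_{\rm id}$, so that $\mathbf Q$ is injective. Consider the linear system

$$A'X_j=Y_jC\quad(j\le N),\qquad A'\in\mathbb R^{q\times b},\quad C\in\mathbb R^{p\times a}.\tag{6}$$

For any solution, $(A',\mathbf BC)$ lies in the kernel of the Jacobian of the format $(a,b;a,1;q,r)$, with its single right component equal to the identity. This format is rigid at $N$ by Proposition C.1, so $A'\in\operatorname{span}(A_k)$. Every element of this span occurs, because $\mathbf B$ has full row rank.

Thus (6) computes $\operatorname{span}(A_k)$. After a basis of this span is chosen, the equation $\mathbf Y=\mathbf Q\mathbf B$ determines the right components, and hence $\Delta W$.

Finally, suppose that $(\tilde A,\tilde B)$ gives the same outputs. Since $\mathbf Y$ has rank $ra$, the matrix $\tilde{\mathbf B}$ has full row rank. So every $\tilde A_k$ occurs in a solution of (6) and lies in $\operatorname{span}(A_k)$. Injectivity of $\mathbf Q$ then shows that the two updates are equal. ∎

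## G Basic Lemmas

The following facts about $w$-tuples of maps $\mathbb C^n\to\mathbb C^m$ are standard.

**Lemma G.1 (Schofield, 1992).** *If a generic tuple has a subrepresentation of dimensions $(u,v)$, then $u(n-u)+v(m-v)\ge wu(m-v)$.*

The left side counts the choices of subspaces, and the right side counts the conditions that they impose.

**Lemma G.2 (Kac, 1980; Schofield, 1992; King, 1994).** *Let $n,m\ge1$. If $n/m\in S_w$, a generic tuple is semistable. Otherwise it is a direct sum of two nonzero representations, whose ratios are the two neighbors of $n/m$ in $S_w\cup\{0,\infty\}$.*

**Lemma G.3 (Kac, 1980, 1982; see Crawley-Boevey, 2001, Section 4).** *Put $h(n,m)=wnm-n^2-m^2$. An indecomposable representation with $h(n,m)<0$ is a brick.*

*The tuples whose indecomposable summands have prescribed dimensions $(n_i,m_i)$, and whose endomorphism algebra has dimension $\kappa$, form a constructible set of dimension at most*

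$$n^2+m^2-\kappa+\sum_i\big(1+h(n_i,m_i)\big).$$
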